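\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cO}{\mathcal O}
\newcommand{\cI}{\mathcal I}
\newcommand{\ve}{\varepsilon}
\newcommand{\h}{\hfill$\square$\medskip}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\argmin}{argmin}
\setlist[enumerate,1]{itemsep=0ex,parsep=0.5ex,label={\rm(\alph*)},leftmargin=*,align=left}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
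\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\large\bf Generalized Convexities of Closed Sets with a Full Calculus:\\ Classification, Optimal Value Functions, and Duality}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} We determine all classes of closed sets in Euclidean spaces that contain the singletons and are preserved, up to closure, by finite intersections, affine images, affine preimages, and monotone limits. Three of them are classical: all closed sets, the closed convex sets, and the affine sets. The others form an explicit countable family. They correspond bijectively to pairs consisting of an order in a totally real number field $K\subset\R$ and a finite set of pairwise comaximal proper ideals with finite cyclic quotients. When $K\ne\Q$, the members with coordinates in $K$ are described by nearly convex sets in the Galois conjugate coordinates. In these coordinates, finite convex objectives with $K$-linear equality constraints satisfy Lagrange strong duality under a relative interior condition. We also study classes of lower semicontinuous functions bounded from below that have the corresponding stability properties. Such a class contains all these functions as soon as it contains $|x|$ and one nonconvex function.}

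\section{Introduction}

Much of the usefulness of convexity comes from its stability under the operations by which optimization models are assembled. Constraints are intersected, variables are changed affinely, and variables are eliminated by projection or by passing to an optimal value function. A notion of generalized convexity is usually tested against the same operations. Near convexity, which goes back to Minty~\cite{Minty}, is a case in point. A set is \emph{nearly convex} if it contains a convex set and is contained in the closure of that set. The calculus of such sets was developed in~\cite{BKW,MMW,NTY}. Huy, Nam and Yen~\cite{HNY} extended it to optimal value functions and derived a duality theory from it.

The closure of a nearly convex set is convex, so this theory departs from convexity only on relative boundaries. This raises the question of which notions of generalized convexity have such a calculus and remain different from convexity after closures are taken.

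Several special cases have been studied. Meyer~\cite{Meyer} classified the classes of \emph{convex} sets that are stable under an infinitary version of these operations. Bodirsky, Jonsson and von Oertzen~\cite{BJO} showed that a semialgebraic constraint which is not essentially convex makes linear programming NP-hard. Szendrei~\cite{Sz1,Sz2} described the systems of affine combinations with integer coefficients that are closed under composition, and studied the same problem over other rings. Sets stable under one operation $(x,y)\mapsto(1-\lambda)x+\lambda y$ with $\lambda\notin[0,1]$ were investigated by Pinch~\cite{Pinch} and, in connection with quasicrystals, in~\cite{BM,FGH,MPS}. The set generated from $\{0,1\}$ by this operation is discrete if $\lambda$ is an algebraic integer whose other conjugates lie in $(0,1)$. The converse is Pinch's conjecture, the subject of a recent preprint by Campbell~\cite{Campbell}.

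In this paper, we answer the question for classes of closed sets that are stable under intersections, affine images, affine preimages, and monotone limits. We call such a class a \emph{calculus}. No defining inclusion or inequality is assumed. Our main result, Theorem~\ref{main}, lists every calculus exactly once. Besides all closed sets, the closed convex sets, and the affine sets, there are only the following \emph{arithmetic} calculi. Take an order $\cO$ in a totally real number field $K\subset\R$ and a finite set $\cI$ of pairwise comaximal proper ideals of $\cO$ with finite cyclic quotients. The calculus consists of the closed sets $\Omega$ such that
\[
a_1\Omega+\dots+a_k\Omega\subset\Omega
\]
whenever the numbers $a_i\in\cO$ add up to $1$, are nonnegative under every embedding of $K$ other than the given one, and form a standard unit vector modulo each ideal in $\cI$. It follows that every calculus is defined by a single inclusion of this form, although two-point operations do not always suffice.

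We then return to optimal value functions and near convexity. The classification gives a dichotomy for classes of functions that are stable under sums, partial minimization, and limits. For $K\ne\Q$, it also reveals a hidden convex structure. The members of an arithmetic calculus that lie in $K^n$ are cut out by nearly convex sets in the conjugate coordinates, where strong duality holds under a relative interior condition. Convex sets would not be enough for this description.

The paper is arranged as follows. Section~2 translates the problem into one about systems of affine combinations. Section~3 shows how a number field arises from such a system, and Section~4 proves the classification. Section~5 deals with optimal value functions and with intersection rules that require a qualification condition. Section~6 is devoted to near convexity and duality in the arithmetic case.

We follow~\cite{Rock} for convex analysis. The symbols $\overline\Omega$, $\co\Omega$, $\aff\Omega$, and $\ri\Omega$ stand for the closure, convex hull, affine hull, and relative interior of $\Omega$. The indicator function $\delta_\Omega$ equals $0$ on $\Omega$ and $\infty$ elsewhere. The standard unit vectors are $e_1,e_2,\dots$, and the empty set is regarded as affine. For a continuous function $q$ on $[0,1]$ we put $\|q\|=\max_{[0,1]}|q|$.

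\section{Preliminaries on Calculi and Rule Systems}

In this section, we define the classes to be classified and collect the classical facts that will be needed.

\begin{Definition}\label{calc}{\rm A \emph{calculus} is a sequence $\cC=(\cC_n)_{n\ge1}$, where $\cC_n$ is a family of closed subsets of $\R^n$, with the following properties.
\begin{enumerate}[label={\rm(C\arabic*)}]
\item $\{0\}\in\cC_1$.
\item If $\Omega_1,\Omega_2\in\cC_n$, then $\Omega_1\cap\Omega_2\in\cC_n$.
\item If $A\colon\R^n\to\R^p$ is affine, $\Omega\in\cC_n$, and $\Theta\in\cC_p$, then $\overline{A(\Omega)}\in\cC_p$ and $A^{-1}(\Theta)\in\cC_n$.
\item $\cC_n$ contains the intersection of each decreasing sequence of its members and the closure of the union of each increasing sequence of its members.
\end{enumerate}}
\end{Definition}

A calculus contains all affine sets and is stable under products. If graphs are used to represent set-valued mappings, it is also stable, up to closure, under the images, inverse images, sums, and compositions considered in~\cite{HNY}. By the Lindel\"of property, (C2) and (C4) give stability under arbitrary intersections. The closures of the nearly convex sets form the calculus of closed convex sets.

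Put $H_k=\{a\in\R^k\mid a_1+\dots+a_k=1\}$. An element $a\in H_k$ is called a \emph{rule}. A set $\Omega\subset\R^n$ \emph{obeys} $a$ if $\sum_i a_ix_i\in\Omega$ for all $x_1,\dots,x_k\in\Omega$.

\begin{Definition}{\rm A \emph{rule system} is a sequence $\Gamma=(\Gamma_k)_{k\ge1}$ such that $\{e_1,\dots,e_k\}\subset\Gamma_k\subset H_k$ and each set $\Gamma_m$ obeys all rules of all the sets $\Gamma_k$. It is \emph{closed} if every $\Gamma_k$ is closed. We write $\cC(\Gamma)$ for the class of closed sets obeying all rules of $\Gamma$. The set of \emph{weights} of $\Gamma$ is
\[
P=\{t\in\R\mid(1-t,t)\in\Gamma_2\}.
\]}
\end{Definition}

In universal algebra, a rule system is called a clone of affine operations. The rules obeyed by a given set form a rule system. Hence a set that obeys some rules obeys the whole system they generate.

Let $\Gamma$ be a rule system. Applying a rule to unit vectors shows that $\Gamma$ is stable under \emph{regrouping}, that is, under permuting entries, replacing several entries by their sum, and inserting zeros. If $a\in\Gamma_k$ and $b\in\Gamma_l$, then $a\otimes b=(a_ib_j)_{i,j}$ belongs to $\Gamma_{kl}$: apply $a$ to $k$ copies of $b$ with disjoint supports. Consequently, every sum of entries with distinct indices of a rule of $\Gamma$ is a weight, and
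\begin{equation}\label{weights}
0,1\in P,\qquad s,t\in P\ \Longrightarrow\ 1-t\in P\ \text{ and }\ st\in P.
\end{equation}

The next proposition is a topological version of the correspondence between relations and operations in~\cite{Geiger}.

\begin{Proposition}\label{galois} The mapping $\Gamma\mapsto\cC(\Gamma)$ is a bijection from the closed rule systems onto the calculi. The set $\Gamma_k$ is the smallest member of $\cC(\Gamma)$ that contains $e_1,\dots,e_k\in\R^k$.
\end{Proposition}
{\bf Proof.} The property of obeying a rule passes to intersections, affine images, affine preimages, increasing unions, and closures. Thus $\cC(\Gamma)$ is a calculus. It contains $\Gamma_k$, and any member containing $e_1,\dots,e_k$ contains $\sum_ia_ie_i=a$ for all $a\in\Gamma_k$. This proves the last assertion and the injectivity.

Now let $\cC$ be a calculus, and let $\Gamma_k\subset H_k$ be its smallest member containing $e_1,\dots,e_k$. Given $\Omega\in\cC_n$ and $x_1,\dots,x_k\in\Omega$, put $X_k(a)=\sum_{i\le k}a_ix_i$. The set $X_k^{-1}(\Omega)$ belongs to $\cC$ and contains the unit vectors, so it contains $\Gamma_k$. Hence every member of $\cC$ obeys $\Gamma$. In particular, $\Gamma$ is a closed rule system and $\cC\subset\cC(\Gamma)$.

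Conversely, let $\Omega\in\cC(\Gamma)$ be nonempty, and let $(x_i)$ be a dense sequence in $\Omega$. The set $\Omega_k=\overline{X_k(\Gamma_k)}$ belongs to $\cC$, lies in $\Omega$, and contains $x_1,\dots,x_k$. These sets increase because $\Gamma_k\times\{0\}\subset\Gamma_{k+1}$. By (C4), $\Omega\in\cC$. \h

We call a rule system, closed or not, \emph{exotic} if $P\ne\{0,1\}$ and $P\cap(0,1)=\emptyset$.

\begin{Proposition}\label{classical} If a closed rule system $\Gamma$ is not exotic, then $\cC(\Gamma)$ consists of all closed sets, of all closed convex sets, or of all affine sets.
\end{Proposition}
{\bf Proof.} If $P=\{0,1\}$, then every rule is a unit vector, and every set obeys $\Gamma$. Suppose that $P$ meets $(0,1)$. A closed set obeying $(1-t,t)$ with $0<t<1$ is convex. Hence every member of $\cC(\Gamma)$ is convex, and $P$ is an interval. If $P=[0,1]$, all rules have nonnegative entries, and we obtain the closed convex sets. Otherwise, by~\eqref{weights}, $P$ contains $t^n$ and $1-t^n$ for some $t>1$ and all $n$. Then $P=\R$, and we obtain the affine sets. \h

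We will use two classical facts about polynomials.

\begin{Lemma}\label{poly} The following assertions hold:
\begin{enumerate}
\item A real polynomial that is positive on $(0,1)$ has nonnegative coefficients in the basis $x^j(1-x)^{n-j}$, $0\le j\le n$, for all large $n$.
\item A continuous function $g$ on $[0,1]$ with $g(0),g(1)\in\Z$ is a uniform limit of polynomials in $\Z[x]$.
\end{enumerate}
\end{Lemma}
{\bf Proof.} After powers of $x$ and $1-x$ are factored out, (a) is P\'olya's theorem on positive forms in two variables~\cite[Theorem~56]{HLP}. For (b), see~\cite{Ferguson}. Explicitly, $\sum_j\lfloor\binom nj g(j/n)\rfloor x^j(1-x)^{n-j}$ differs from the $n$th Bernstein polynomial of $g$ by at most $\sum_{j=1}^{n-1}x^j(1-x)^{n-j}\le1/n$ on $[0,1]$. \h

Let $K\subset\R$ be a \emph{totally real} number field, which means that all its embeddings into $\mathbb C$ are real. Denote by $\Sigma$ the set of embeddings $K\to\R$ \emph{other than the inclusion}. If $K=\Q$, then $\Sigma$ is empty and all conditions involving $\Sigma$ are void. For $x\in K^n$ put
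\[
x^\star=(\sigma(x))_{\sigma\in\Sigma}\in(\R^n)^\Sigma .
\]
An \emph{order} of $K$ is a subring $\cO$, containing $1$, of finite index in the ring of algebraic integers of $K$. The set $\{(t,t^\star)\mid t\in\cO\}$ is a full lattice in $\R\times\R^\Sigma$, and every nonzero ideal of $\cO$ has finite index; see~\cite[Chapter~I]{Neukirch}.

For a $K$-linear subspace $V\subset K^n$, put $V_\star=\prod_{\sigma\in\Sigma}\spn_\R\sigma(V)$. If $V$ is the kernel of a matrix $B$ over $K$, then $\spn_\R\sigma(V)$ is the real kernel of $\sigma(B)$, since field extensions preserve rank. The following density property is standard.

\begin{Lemma}\label{dense} If an $\cO$-module $M\subset V$ spans $V$ over $K$, then $M^\star$ is dense in $V_\star$. In particular, every coset of a subgroup of finite index in $\cO$ has dense image in $\R^\Sigma$.
\end{Lemma}
{\bf Proof.} Since $M$ contains a basis of $V$, it suffices to show that $\cO^\star$ is dense in $\R^\Sigma$. As the projection of a full lattice, $\cO^\star$ comes within some distance $\rho$ of every point, in the maximum norm. Given $\ve>0$, Minkowski's convex body theorem provides a nonzero $\theta\in\cO$ with $|\sigma(\theta)|<\ve$ for all $\sigma\in\Sigma$. Each $\sigma(\theta)$ is nonzero, so $(\theta\cO)^\star$ comes within distance $\ve\rho$ of every point. For the last assertion, note that a subgroup of index $N$ contains $N\cO$. \h

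\section{Weights of Exotic Rule Systems}

In this section, we show that the weights of an exotic rule system generate an order in a totally real number field. We begin with a way of producing rules from one weight. The argument is the one used by Mossel and Peres~\cite{MP} for simulating coins; see also~\cite{FGH} for $k=2$.

\begin{Lemma}\label{free} Let $\lambda$ be a weight of a rule system $\Gamma$. If $p_1,\dots,p_k\in\Z[x]$ are positive on $(0,1)$ and $\sum_ip_i=1$, then $(p_1(\lambda),\dots,p_k(\lambda))\in\Gamma_k$.
\end{Lemma}
{\bf Proof.} The polynomials $x^j(1-x)^{n-j}$ form a $\Z$-basis of the integer polynomials of degree at most $n$. By Lemma~\ref{poly}(a), for large $n$ we can therefore write $p_i=\sum_jc_{ij}x^j(1-x)^{n-j}$ with nonnegative integers $c_{ij}$. The identity $\sum_ip_i=1$ gives $\sum_ic_{ij}=\binom nj$. The $n$th tensor power of $(1-\lambda,\lambda)$ is a rule of $\Gamma$ consisting of $\binom nj$ entries $\lambda^j(1-\lambda)^{n-j}$ for each $j$. Regrouping its entries according to the numbers $c_{ij}$ gives the required rule. \h

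The next proposition is a form of Pinch's conjecture; see~\cite{Campbell,FGH,Pinch}. We do not claim it as new, and we include a proof to keep the paper self-contained. The method belongs to the classical theory of approximation by integer polynomials~\cite{Ferguson}.

\begin{Proposition}\label{pinch} Let $\lambda\notin\{0,1\}$ be a weight of an exotic rule system. Then $\lambda$ is an algebraic integer, and all its other conjugates lie in $(0,1)$.
\end{Proposition}
{\bf Proof.} Replacing $\lambda$ by $1-\lambda$ if necessary, assume that $\lambda>1$. Put $w=x^l(x-1)$, with $l\ge1$ so large that $\beta:=w(\lambda)>1$. Note that $\|w\|\le1/4$. We first claim that
\begin{equation}\label{noq}
\text{no }q\in\Z[x]\text{ satisfies both }\|q\|<1\text{ and }0<|q(\lambda)|<1.
\end{equation}
Let $E=\{r(\lambda)\mid r\in\Z[x],\ \|r\|<1\}$. If $\|r\|<1$, then $p=x+x(1-x)r$ and $1-p=(1-x)(1-xr)$ are positive on $(0,1)$. Lemma~\ref{free} yields $\lambda+\lambda(1-\lambda)E\subset P$, so $E$ is not dense in $\R$.

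Choose $n_0\ge1$ with $\beta\sum_{n\ge n_0}4^{-n}<1$. By the greedy expansion in base $\beta$, every nonnegative number is within $\beta^{n_0}$ of a finite sum $\sum_{n\ge n_0}d_n\beta^n$ with integers $0\le d_n<\beta$. This sum lies in $E$ because $\|\sum_n d_nw^n\|<1$. Since $E=-E$, every real number is within $\beta^{n_0}$ of $E$. A polynomial $q$ as in~\eqref{noq} would give $q(\lambda)^nE\subset E$ for all $n$, and $E$ would be dense. This proves~\eqref{noq}.

Next, consider the $2^{n^2}$ distinct polynomials $\sum_{j=n}^{2n-1}c_jw^j$ with integers $0\le c_j<2^n$. Their values at $\lambda$ lie in $[0,n2^n\beta^{2n}]$, so for large $n$ two of these values differ by less than $1$. The difference $q\ne0$ of the two polynomials satisfies $\|q\|\le\frac43\,2^{-n}<1$. By~\eqref{noq}, $q(\lambda)=0$. Hence $\lambda$ is algebraic.

Let $m\in\Z[x]$ be irreducible over $\Q$ with $m(\lambda)=0$, and let $\xi_1,\dots,\xi_s$ be its roots in $[0,1]$. They lie in $(0,1)$. The mapping
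\[
g(\lambda)\mapsto\big(g(\lambda),g(\xi_1),\dots,g(\xi_s)\big),\qquad g\in\Z[x],
\]
embeds the additive group $\Z[\lambda]$ in $\R^{s+1}$. If the image is discrete, then $\Z[\lambda]$ is finitely generated and has rank at most $s+1$. In that case $\lambda$ is an algebraic integer whose other conjugates are exactly $\xi_1,\dots,\xi_s$, as required.

Suppose that the image is not discrete. Then some $g\in\Z[x]$ satisfies $0<|\lambda(1-\lambda)g(\lambda)|<1$ and $|g(\xi_j)|<1$ for all $j$. Put $\hat g=\max\{-1,\min\{1,g\}\}$. Since $\hat g=g$ near each $\xi_j$, the quotient $x(1-x)(\hat g-g)/m$ extends to a continuous function on $[0,1]$ that vanishes at $0$ and $1$. Approximate it by $r\in\Z[x]$ using Lemma~\ref{poly}(b). Then $q=x(1-x)g+mr$ is uniformly close to $x(1-x)\hat g$, so we can arrange that $\|q\|<1$. As $q(\lambda)=\lambda(1-\lambda)g(\lambda)$, this contradicts~\eqref{noq}. \h

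The next step is to show that different weights cannot come from different fields.

\begin{Theorem}\label{field} Let $\Gamma$ be an exotic rule system. All weights other than $0$ and $1$ generate the same totally real number field $K$. The ring $\cO$ generated by $P$ is an order of $K$, and $\sigma(P)\subset[0,1]$ for every $\sigma\in\Sigma$.
\end{Theorem}
{\bf Proof.} Take $s,t\in P\setminus\{0,1\}$. To prove that $t\in\Q(s)$, we may assume that $s>1$. Let $\tau\colon\Q(s,t)\to\mathbb C$ be an embedding that fixes $s$. For large $n$, both the weight $s^nt$ and its conjugate $s^n\tau(t)$ have modulus greater than $1$. By Proposition~\ref{pinch} they coincide, so $\tau(t)=t$. Since $\tau$ was arbitrary, $t\in\Q(s)$. By symmetry, $K=\Q(t)$ does not depend on $t$.

Proposition~\ref{pinch} now shows that $K$ is totally real and that $\cO$ consists of algebraic integers. Since $\cO\supset\Z[t]$, it is an order. Finally, $t$ generates $K$, so $\sigma(t)\ne t$ and hence $\sigma(t)\in(0,1)$ for every $\sigma\in\Sigma$. \h

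\section{Classification of Calculi}

In this section, we construct the arithmetic rule systems and prove that there are no other exotic ones.

\begin{Definition}\label{datum}{\rm An \emph{arithmetic datum} is a pair $(\cO,\cI)$ of the following kind. The ring $\cO\subset\R$ is an order of a totally real number field $K$. The set $\cI$ is a finite, possibly empty, set of ideals of $\cO$ such that $I+I'=\cO$ for distinct $I,I'\in\cI$, and each $\cO/I$ is isomorphic to $\Z/n\Z$ for some $n\ge2$ depending on $I$. We put
\begin{align*}
\Lambda_k(\cO,\cI)&=\big\{a\in\cO^k\cap H_k\;\big|\;\text{for each }I\in\cI\text{ there is }j\text{ with }a\equiv e_j\ ({\rm mod}\ I)\big\},\\
\Gamma_k(\cO,\cI)&=\big\{a\in\Lambda_k(\cO,\cI)\;\big|\;\sigma(a_i)\ge0\text{ for all }i\text{ and all }\sigma\in\Sigma\big\}.
\end{align*}
We also put $J=\bigcap_{I\in\cI}I$, with $J=\cO$ if $\cI=\emptyset$.}
\end{Definition}

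By the Chinese remainder theorem, $\cO/J=\prod_{I\in\cI}\cO/I$. We first show that the datum can be read off from its rule system.

\begin{Proposition}\label{recover} For every arithmetic datum, $\Gamma=\Gamma(\cO,\cI)$ is a closed exotic rule system, and the following assertions hold:
\begin{enumerate}
\item $P$ generates the ring $\cO$.
\item The products $a_ia_j$ with $i\ne j$, taken over all rules of $\Gamma$, generate the ideal $J$.
\item The image of $P$ in $\prod_{I\in\cI}\cO/I$ consists of all vectors with entries $0$ and $1$.
\end{enumerate}
The ring in {\rm(a)}, the ideal in {\rm(b)}, and the image of $P$ in $\cO/J$ determine $(\cO,\cI)$.
\end{Proposition}
{\bf Proof.} The congruence conditions and the sign conditions are both preserved when a rule is applied to rules, so $\Gamma$ is a rule system. Its weights are the elements $t\in\cO$ that are congruent to $0$ or $1$ modulo each $I\in\cI$ and satisfy $t^\star\in[0,1]^\Sigma$. By the lattice property, a bounded interval contains only finitely many weights. Hence $\Gamma$ is closed.

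A weight in $(0,1)$ would be an algebraic integer whose norm lies in $(0,1)$, which is impossible. On the other hand, $J$ contains an element $t\notin\{0,1\}$ with $t^\star\in(0,1)^\Sigma$. This is clear for $K=\Q$ and follows from Lemma~\ref{dense} otherwise. Thus $\Gamma$ is exotic.

We will use the following lifting property, in which $N\subset J$ is any nonzero ideal of $\cO$:
\begin{equation}\label{lift}
\text{each }a\in\Lambda_k(\cO,\cI)\text{ is congruent modulo }N\text{ to some }b\in\Gamma_k.
\end{equation}
Indeed, by Lemma~\ref{dense} we can choose $b_i\in a_i+N$ with $b_i^\star\in(0,1/k)^\Sigma$ for $i\ge2$, and then put $b_1=1-\sum_{i\ge2}b_i$.

A weight $t\notin[0,1]$ differs from $\sigma(t)$ for all $\sigma\in\Sigma$, so it generates $K$. Hence the ring $\cO'$ generated by $P$ has finite index in $\cO$ and contains a nonzero ideal $N\subset J$ of $\cO$. By~\eqref{lift}, $\cO'$ contains every element of $\cO$ that is congruent to $0$ or $1$ modulo each $I\in\cI$. These elements include $J$, and their images generate the additive group $\cO/J$ because each $\cO/I$ is cyclic. This proves (a).

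The ideal $J'$ generated by the products in (b) is nonzero and lies in $J$. If $t\in J$, then $(1,t,-t)\in\Lambda_3(\cO,\cI)$. By~\eqref{lift}, this vector is congruent modulo $J'$ to some $b\in\Gamma_3$. Thus $t\equiv b_1b_2\equiv0$ modulo $J'$, which proves (b).

Assertion (c) follows from~\eqref{lift} with $N=J$. It shows that the image of $P$ is a Boolean algebra of idempotents of $\cO/J$, and that the members of $\cI$ are the annihilators in $\cO$ of its atoms. \h

For the converse, we first prove that an exotic system contains all rules that are positive under $\Sigma$ and congruent to $e_1$ modulo a suitable subgroup.

\begin{Lemma}\label{principal} Let $\Gamma$ be an exotic rule system with field $K$, and let $\lambda\in P\setminus\{0,1\}$. Suppose that $a\in H_k$ satisfies
\[
a_2,\dots,a_k\in\lambda(1-\lambda)\Z[\lambda]\quad\text{and}\quad\sigma(a_i)>0\ \text{ for all }i=1,\dots,k,\ \sigma\in\Sigma .
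\]
Then $a\in\Gamma_k$.
\end{Lemma}
{\bf Proof.} We may assume that $k\ge2$. Put $u=x(1-x)$ and write $a_i=u(\lambda)g_i(\lambda)$ with $g_i\in\Z[x]$ for $i\ge2$. Let $m\in\Z[x]$ be the minimal polynomial of $\lambda$. Its roots in $[0,1]$ are the numbers $\sigma(\lambda)\in(0,1)$, $\sigma\in\Sigma$. For $x\in[0,1]$, let $U_x$ be the convex set of all $(z_2,\dots,z_k)\in\R^{k-1}$ such that
\[
g_i(x)+m(x)z_i>0\ \text{ for }i\ge2,\qquad u(x)\sum_{i\ge2}\big(g_i(x)+m(x)z_i\big)<1 .
\]
If $m(x)\ne0$, this set is clearly nonempty. If $x=\sigma(\lambda)$, it equals $\R^{k-1}$, because $u(x)g_i(x)=\sigma(a_i)>0$ and $\sum_{i\ge2}\sigma(a_i)=1-\sigma(a_1)<1$. The sets $U_0$ and $U_1$ contain integer points, since $u=0$ and $m\ne0$ at the endpoints. Moreover, $\{(x,z)\mid z\in U_x\}$ is open in $[0,1]\times\R^{k-1}$.

Gluing locally constant selections by a partition of unity, we obtain a continuous function $z$ with $z(x)\in U_x$ for all $x$ and with $z(0),z(1)\in\Z^{k-1}$. By Lemma~\ref{poly}(b) and the compactness of the graph of $z$, there are $r_2,\dots,r_k\in\Z[x]$ such that $(r_2(x),\dots,r_k(x))\in U_x$ for all $x\in[0,1]$. The polynomials
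\[
p_i=u\,(g_i+mr_i)\ \text{ for }i\ge2,\qquad p_1=1-\sum_{i\ge2}p_i
\]
are then positive on $(0,1)$ and satisfy $p_i(\lambda)=a_i$. Lemma~\ref{free} completes the proof. \h

The next theorem is the core of the classification. Its first step removes the sign conditions and reduces the problem to one over a finite ring. The algebraic part that follows is in the spirit of~\cite{Sz1,Sz2}, and the case $K=\Q$ is Szendrei's description of the idempotent reducts of the group $\Z$.

\begin{Theorem}\label{exotic} Every exotic rule system equals $\Gamma(\cO,\cI)$ for some arithmetic datum $(\cO,\cI)$.
\end{Theorem}
{\bf Proof.} Let $\Gamma$ be exotic, and let $K$ and $\cO$ be given by Theorem~\ref{field}. For each $\lambda\in P\setminus\{0,1\}$, the group $\lambda(1-\lambda)\Z[\lambda]$ has finite index in $\cO$ because $\lambda$ generates $K$. Fix one such weight $\lambda_0$ and an integer $N\ge1$ with $N\cO\subset\lambda_0(1-\lambda_0)\Z[\lambda_0]$. Define
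\[
\widetilde\Gamma_k=\big\{a\in\cO^k\cap H_k\;\big|\;a\equiv b\ ({\rm mod}\ N\cO)\text{ for some }b\in\Gamma_k\big\}.
\]
Then $\widetilde\Gamma$ is a rule system containing $\Gamma$.

\smallskip\noindent{\bf Step 1.} We claim that
\begin{equation}\label{sat}
\Gamma_k=\big\{a\in\widetilde\Gamma_k\;\big|\;\sigma(a_i)\ge0\text{ for all }i\text{ and all }\sigma\in\Sigma\big\}.
\end{equation}
The inclusion $\subset$ follows from Theorem~\ref{field}. Take $a$ in the right-hand side and $b\in\Gamma_k$ with $a\equiv b$ modulo $N\cO$. If $a_i=0$, then $b_i\in N\cO$. In this case we delete the $i$th entry of $a$ and merge $b_i$ with another entry of $b$, which preserves the congruence. Since zeros can be reinserted afterwards, we may assume that every $a_i$ is nonzero. Then $\sigma(a_i)>0$ for all $i$ and $\sigma$.

By Lemma~\ref{dense}, choose $c_0\in1+N\cO$ with all $\sigma(c_0)$ positive and so small that the numbers $c_i=a_i-c_0b_i$ satisfy $\sigma(c_i)>0$ for $i=1,\dots,k$ and $\sigma\in\Sigma$. We have $c_1,\dots,c_k\in N\cO$ and $c_0+\dots+c_k=1$. Lemma~\ref{principal} gives $(c_0,\dots,c_k)\in\Gamma_{k+1}$. Therefore $a=c_0b+\sum_{i=1}^kc_ie_i\in\Gamma_k$, which proves~\eqref{sat}.

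\smallskip\noindent{\bf Step 2.} Consider the set
\[
T=\{t\in\cO\mid(1,t,-t)\in\widetilde\Gamma_3\},
\]
which contains $N\cO$. If $t\in T$ and $b\in\widetilde\Gamma_k$, then $b+t(e_i-e_j)\in\widetilde\Gamma_k$. In particular, $T$ is closed under addition. It is a group, since $-t=(N-1)t-Nt$. For $\lambda\in P$, applying the rule $(1,t,-t)$ to $e_1$, $\lambda e_2+(1-\lambda)e_3$, and $e_3$ shows that $\lambda t\in T$. Hence $T$ is an ideal of finite index in $\cO$. The identity $a=b+\sum_{i\ge2}(a_i-b_i)(e_i-e_1)$ for $a,b\in H_k$ also gives
\begin{equation}\label{satT}
b\in\widetilde\Gamma_k,\quad a\in\cO^k\cap H_k,\quad a\equiv b\ ({\rm mod}\ T)\quad\Longrightarrow\quad a\in\widetilde\Gamma_k .
\end{equation}

\noindent{\bf Step 3.} We show that the entries of each rule of $\Gamma$ are pairwise orthogonal idempotents modulo $T$.

Let $\lambda\in P\setminus\{0,1\}$ and $v=\lambda(1-\lambda)$. By Lemma~\ref{dense}, there are $a_2\in v+Nv\Z[\lambda]$ and $a_3\in-v+Nv\Z[\lambda]$ with $a_2^\star,a_3^\star\in(0,1/2)^\Sigma$. By Lemma~\ref{principal}, the vector $(1-a_2-a_3,a_2,a_3)$ belongs to $\Gamma_3$. It is congruent to $(1,v,-v)$ modulo $N\cO$. Thus $v\in T$, and so every weight is idempotent modulo $T$.

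Now let $\alpha$ and $\beta$ be entries with distinct indices of a rule of $\Gamma$, and put $\ve=\alpha\beta\in P$. Since the weights $\alpha$, $\beta$, and $\alpha+\beta$ are idempotent modulo $T$, we have $2\ve\equiv0$ and $\ve\alpha\equiv\ve\beta\equiv\ve$ modulo $T$. Regrouping gives $(1-\alpha-\beta,\alpha,\beta)\in\Gamma_3$. Hence $\Gamma_3$ contains
\[
(1-\ve)e_1+\ve\,(1-\alpha-\beta,\alpha,\beta)\equiv(1-2\ve,\ve,\ve)\equiv(1,\ve,-\ve)\pmod T .
\]
By~\eqref{satT}, $\alpha\beta=\ve\in T$.

\smallskip\noindent{\bf Step 4.} If $T=\cO$, then~\eqref{satT} gives $\widetilde\Gamma_k=\Lambda_k(\cO,\emptyset)$, and the theorem follows from~\eqref{sat}. Assume that $T\ne\cO$. By~\eqref{weights} and Step~3, the image of $P$ in $\cO/T$ is a finite Boolean algebra of idempotents. Let $\ve_1,\dots,\ve_r\in P$ represent its atoms. Modulo $T$ they are nonzero, pairwise orthogonal, and add up to $1$. Put
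\[
I_s=\{t\in\cO\mid\ve_st\in T\},\qquad s=1,\dots,r .
\]
These are proper ideals with intersection $T$. They are pairwise comaximal because $1-\ve_s\in I_s$ and $\ve_s\in I_{s'}$ for $s'\ne s$. Since $\ve_s$ represents an atom, every weight is congruent to $0$ or $1$ modulo $I_s$. As $P$ generates $\cO$, the finite ring $\cO/I_s$ is generated by $1$. Thus $(\cO,\cI)$ with $\cI=\{I_1,\dots,I_r\}$ is an arithmetic datum.

Modulo $I_s$, the entries of a rule of $\Gamma$ are zeros and ones, their pairwise products vanish, and their sum is $1$. The rule is therefore congruent to a unit vector. Since $N\cO\subset T$, it follows that $\widetilde\Gamma_k\subset\Lambda_k(\cO,\cI)$.

Conversely, let $a\in\Lambda_k(\cO,\cI)$, with $a\equiv e_{j(s)}$ modulo $I_s$. Define elements of $\Gamma_k$ by
\[
b^0=e_1,\qquad b^s=(1-\ve_s)b^{s-1}+\ve_se_{j(s)}\quad(s=1,\dots,r).
\]
Then $b^r\equiv e_{j(s)}$ modulo $I_s$ for every $s$, so $b^r\equiv a$ modulo $T$. By~\eqref{satT}, $a\in\widetilde\Gamma_k$. Hence $\widetilde\Gamma_k=\Lambda_k(\cO,\cI)$, and~\eqref{sat} gives $\Gamma=\Gamma(\cO,\cI)$. \h

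We can now state the main result. The calculus $\cC(\cO,\cI):=\cC(\Gamma(\cO,\cI))$ is called \emph{arithmetic}.

\begin{Theorem}\label{main} Every calculus is exactly one of the following:
\begin{enumerate}
\item the class of all closed sets;
\item the class of all closed convex sets;
\item the class of all affine sets;
\item the class $\cC(\cO,\cI)$, for a uniquely determined arithmetic datum $(\cO,\cI)$.
\end{enumerate}
Conversely, each of these classes is a calculus. In particular, there are countably many calculi.
\end{Theorem}
{\bf Proof.} By Propositions~\ref{galois} and~\ref{classical} and Theorem~\ref{exotic}, the list is complete. The first three classes are calculi with weight sets $\{0,1\}$, $[0,1]$, and $\R$, so their rule systems are distinct and not exotic. By Propositions~\ref{galois} and~\ref{recover}, the classes in (d) are calculi that differ from these three and from one another. \h

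\begin{Corollary}\label{basis} The following assertions hold:
\begin{enumerate}
\item For every calculus $\cC$ there is a rule $a$ such that $\cC$ consists exactly of the closed sets $\Omega$ with $a_1\Omega+\dots+a_k\Omega\subset\Omega$.
\item A closed set belongs to a calculus if and only if its intersections with all affine sets of dimension at most two do.
\item The calculus $\cC(\cO,\cI)$ can be defined by a family of two-point rules if and only if every ideal of index two in $\cO$ contains a member of $\cI$.
\end{enumerate}
\end{Corollary}
{\bf Proof.} The three classical calculi are defined by the rules $(1,0)$, $(\frac12,\frac12)$, and $(-\frac12,\frac32)$. For the last one, note that $\frac32$ is a weight only in case (c) of Theorem~\ref{main}. This proves (a) and (b) for these calculi.

Let $\Gamma=\Gamma(\cO,\cI)$. By regrouping and Proposition~\ref{recover}, we can choose finitely many rules in $\Gamma_3$ whose entries generate $\cO$ and represent all classes of $P$ modulo $J$, and whose products $a_ia_j$, $i\ne j$, generate $J$. The system they generate lies in $\Gamma$ and is exotic. It is arithmetic by Theorem~\ref{exotic}, so it equals $\Gamma$ by Proposition~\ref{recover}. Since any three points lie in an affine set of dimension at most two, (b) follows. Each chosen rule is a regrouping of the tensor product of all of them, and this gives (a).

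To prove (c), suppose first that an ideal $\mathfrak p$ of index two contains no member of $\cI$. Then $(\cO,\cI\cup\{\mathfrak p\})$ is an arithmetic datum with the same two-point rules and a strictly larger calculus. Hence two-point rules do not define $\cC(\cO,\cI)$.

Conversely, suppose that the system $\Gamma'$ generated by $\Gamma_2$ differs from $\Gamma$. It has the same weights, so it is arithmetic with the same order. By Proposition~\ref{recover}, its ideal $J'$ is strictly contained in $J$. By~\eqref{lift}, each $t\in J$ is congruent modulo $J'$ to a weight, and so $t^2\equiv t$ modulo $J'$. Let $\ve\in J$ generate a minimal nonzero ideal of the finite ring $\cO/J'$. Then $\mathfrak p=\{t\in\cO\mid t\ve\in J'\}$ is a maximal ideal. For every $t\in\cO$ we have $t^2\ve\equiv(t\ve)^2\equiv t\ve$ modulo $J'$, so the field $\cO/\mathfrak p$ has two elements. Finally, $\ve\in J\setminus\mathfrak p$, so $\mathfrak p$ contains no member of $\cI$. \h

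\begin{Example}{\rm Theorem~\ref{exotic} and Proposition~\ref{recover} identify the following calculi.
\begin{enumerate}
\item $\cC(\Z,\emptyset)$ is defined by the operation $x-y+z$. Its nonempty members are the cosets of closed subgroups. By Corollary~\ref{basis}(c), no family of two-point rules defines it.
\item $\cC(\Z,\{2\Z\})$ is defined by the point reflection $2x-y$.
\item If $\tau=(1+\sqrt5)/2$, then $\cC(\Z[\tau],\emptyset)$ is defined by the quasicrystal addition $\tau^2x-\tau y$ of~\cite{BM}. Here $\cI$ is empty because the product of the two coefficients is a unit.
\end{enumerate}}
\end{Example}

\section{Optimal Value Functions beyond Convexity}

This section applies the classification to classes of functions. All functions considered take values in $(-\infty,\infty]$. A function is called \emph{coercive} if its sublevel sets are bounded.

\begin{Definition}{\rm A \emph{function calculus} is a sequence $\cF=(\cF_n)_{n\ge1}$, where $\cF_n$ is a family of lower semicontinuous functions on $\R^n$ that are bounded from below, with the following properties.
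\begin{enumerate}[label={\rm(F\arabic*)}]
\item $\delta_{\{0\}}\in\cF_1$.
\item $\cF_n$ is stable under sums, multiplication by positive numbers, and addition of constants.
\item If $A\colon\R^n\to\R^p$ is affine, $f\in\cF_n$, and $g\in\cF_p$, then $g\circ A\in\cF_n$, and $\cF_p$ contains the lower semicontinuous hull of $\mu(y)=\inf\{f(x)\mid Ax=y\}$.
\item If the pointwise limit of a monotone sequence in $\cF_n$ is bounded from below, then its lower semicontinuous hull belongs to $\cF_n$.
\end{enumerate}}
\end{Definition}

The optimal value function $\inf\{f(x,y)\mid y\in F(x)\}$ studied in~\cite{HNY} arises in (F3) from the function $f+\delta_{\gph F}$ and the projection $(x,y)\mapsto x$.

Applying (F1)--(F4) to indicator functions shows that $\cC_\cF=\{\Omega\mid\delta_\Omega\in\cF\}$ is a calculus. It contains $\argmin f$ and $\overline{\dom f}$ for every proper $f\in\cF$. To see this, apply (F4) to the sequences $k(f-\inf f)$ and $(f-\inf f)/k$.

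\begin{Theorem}\label{functions} Let $\cF$ be a function calculus that contains a nonconvex function. Then exactly one of the following holds:
\begin{enumerate}
\item $\cF$ consists of all lower semicontinuous functions that are bounded from below.
\item $\cF$ consists of all functions $\delta_\Omega+c$ with $\Omega$ closed and $c\in\R$.
\item $\cC_\cF$ is the calculus of affine sets or an arithmetic calculus, and every coercive member of $\cF$ is finite at no more than one point.
\end{enumerate}
\end{Theorem}
{\bf Proof.} The three cases are clearly exclusive. Suppose first that $\cC_\cF$ consists of all closed sets. If no member of $\cF$ takes two different finite values, then (b) holds. Otherwise, restrict such a member to a suitable line, add $\delta_{\{0,1\}}$, and normalize. We obtain $g\in\cF_1$ with $g(0)=0$, $g(1)=1$, and $g=\infty$ elsewhere. For a closed set $\Theta\subset\R^n$, the function
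\[
\chi_\Theta(x)=\inf\big\{g(t)\;\big|\;(x,t)\in(\Theta\times\{0\})\cup(\R^n\times\{1\})\big\}
\]
equals $0$ on $\Theta$ and $1$ elsewhere. It is lower semicontinuous and hence belongs to $\cF$. Every lower semicontinuous $f\ge0$ is the increasing limit of the functions
\[
2^{-k}\sum_{j=1}^{k2^k}\chi_{\{f\le j2^{-k}\}},
\]
so (a) holds.

Suppose now that $\cC_\cF$ is not the class of all closed sets. By Theorem~\ref{main}, its compact members are convex. Indeed, in the affine and arithmetic cases the weights are unbounded, so a bounded member has at most one point.

We claim that every coercive $f\in\cF$ is convex. Given $x,y\in\dom f$, the function $z\mapsto f(z)+f(x+y-z)$ is a proper coercive member of $\cF$. Its set of minimizers is a nonempty compact member of $\cC_\cF$ and is therefore convex. This set is symmetric about $(x+y)/2$, so it contains that point. Thus $2f((x+y)/2)\le f(x)+f(y)$, and the claim follows from lower semicontinuity.

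Assume that some coercive member is finite at two points. Restricting it to the line through them gives a coercive function $q\in\cF_1$ that is finite at $0$ and $1$. By the claim, $q$ is finite on $[0,1]$. For any $f\in\cF_n$, $x,y\in\R^n$, and $\ve>0$, the function
\[
t\mapsto f((1-t)x+ty)+\ve q(t)
\]
is a coercive member of $\cF$ and hence is convex. Letting $\ve\downarrow0$ shows that $f$ is convex on $[x,y]$. Then all members of $\cF$ are convex, contrary to the hypothesis.

So no coercive member is finite at two points. In particular, $[0,1]\notin\cC_\cF$, and Theorem~\ref{main} gives (c). \h

\begin{Corollary} If a function calculus contains the function $|x|$ on $\R$, then either all its members are convex or it contains every lower semicontinuous function that is bounded from below.
\end{Corollary}
{\bf Proof.} The function $|x|$ rules out cases (b) and (c) of Theorem~\ref{functions}. \h

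Theorem~\ref{main} concerns closed sets and unrestricted intersections, while the intersection rule for nearly convex sets requires a qualification condition. We do not classify the classes with such a qualified rule. However, a gap argument like the one in~\cite{BJO} gives the following dichotomy for them.

\begin{Proposition} Let $\cG$ be a class of subsets of Euclidean spaces that contains the convex polyhedra and whose members satisfy $\Omega\subset\overline{\ri\Omega}$. Suppose that $\cG$ is stable under products, affine images, and intersections $\Omega_1\cap\Omega_2$ with $\ri\Omega_1\cap\ri\Omega_2\ne\emptyset$. Then either every member of $\cG$ has convex closure, or every nonempty compact set is a limit of members of $\cG$ in the Hausdorff distance.
\end{Proposition}
{\bf Proof.} Suppose that $\Omega\in\cG$ has nonconvex closure. Then there are $x,y\in\ri\Omega$ with $[x,y]\not\subset\overline\Omega$. Intersecting $\Omega$ with the line through $x$ and $y$ and identifying this line with $\R$, we obtain $S\in\cG$ such that $\R\setminus\overline S$ has a bounded component $(\alpha,\beta)$. Both $\alpha$ and $\beta$ are limits of interior points of $S$.

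Intersect $S$ with an interval slightly larger than $[\alpha,\beta]$ and rescale. For any $\ve>0$ this gives a set $S_\ve\in\cG$ that lies within distance $\ve$ of $\{0,1\}$ and has $0$ and $1$ as interior points. The set $S_\ve^k\cap H_k$ belongs to $\cG$ and contains $e_1,\dots,e_k$. If $k\ve<1$, each of its points is within $\ve$ of a unit vector in the maximum norm. Linear images of these sets approximate every nonempty finite set, and hence every nonempty compact set. \h

\section{Near Convexity and Duality for Arithmetic Calculi}

In this section, we fix an arithmetic datum $(\cO,\cI)$ with $K\ne\Q$ and a nonempty set $\Omega\subset K^n$ that obeys $\Gamma(\cO,\cI)$. The sets $\Gamma_k(\cO,\cI)$, which generate the whole calculus, are examples. Let $M$ be the $\cO$-module generated by $\Omega-\Omega$, and define
\[
L=\Big\{\sum_{i=1}^ka_ix_i\;\Big|\;k\ge1,\ a\in\Lambda_k(\cO,\cI),\ x_i\in\Omega\Big\},\qquad C=\prod_{\sigma\in\Sigma}\co\sigma(\Omega).
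\]
If $a\in\Lambda_k(\cO,\cI)$ and $t\in J$, then $(a,t,-t)\in\Lambda_{k+2}(\cO,\cI)$. Hence $L+JM=L$. Thus $L$ is a union of cosets of $JM$, and there are finitely many of them if $\Omega\subset\cO^n$.

The next theorem shows that $\Omega$ is obtained from $L$ by imposing one nearly convex constraint. Descriptions of this type are known as cut-and-project descriptions; see~\cite{BM,FGH,MPS} for their connection with two-point rules.

\begin{Theorem}\label{window} In the setting above, we have
\begin{equation}\label{sandwich}
\{x\in L\mid x^\star\in\ri C\}\subset\Omega\subset\{x\in L\mid x^\star\in C\}.
\end{equation}
Consequently, $\Omega=\{x\in L\mid x^\star\in W\}$ for a nearly convex set $W$ with $\ri C\subset W\subset C$.
\end{Theorem}
{\bf Proof.} The second inclusion is obvious. Let $x\in L$ with $x^\star\in\ri C$, and write $x=\sum_{i=1}^ka_ix_i$ with $a\in\Lambda_k(\cO,\cI)$ and $x_i\in\Omega$. For each $\sigma\in\Sigma$, some neighborhood of $\sigma(x)$ in $\aff\sigma(\Omega)$ lies in the convex hull of finitely many points of $\sigma(\Omega)$. After adding points with coefficient zero, we may therefore assume that $\sigma(x)\in\ri\co\{\sigma(x_1),\dots,\sigma(x_k)\}$ for all $\sigma$. By~\cite[Theorem~6.6]{Rock}, there are $b^\sigma\in H_k$ with positive entries such that $\sigma(x)=\sum_ib_i^\sigma\sigma(x_i)$.

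Consider the subspace
\[
V=\Big\{c\in K^k\;\Big|\;\sum_ic_i=0,\ \sum_ic_ix_i=0\Big\}.
\]
The vector $(b^\sigma-\sigma(a))_{\sigma\in\Sigma}$ belongs to $V_\star$, and the module $V\cap J^k$ spans $V$, where $J^k$ denotes the Cartesian power. By Lemma~\ref{dense}, there is $c\in V\cap J^k$ such that all entries of all the vectors $\sigma(a+c)$ are positive. Then $a+c\in\Gamma_k(\cO,\cI)$, and so $x=\sum_i(a_i+c_i)x_i\in\Omega$. This proves~\eqref{sandwich}. Since $x\mapsto x^\star$ is injective, the set $W=\ri C\cup\Omega^\star$ has the required properties. \h

The set $W$ cannot always be chosen convex, even when $\Omega$ is closed and finitely generated.

\begin{Example}{\rm Take $\cO=\Z[(1+\sqrt5)/2]$ and $\cI=\emptyset$, so that $\Sigma=\{\sigma\}$. Let
\[
\Omega=\big\{a_1(0,0)+a_2(2,0)+a_3(0,1)+a_4(1,1)\;\big|\;a\in\Gamma_4(\cO,\emptyset)\big\}.
\]
This set is closed because it lies in $\cO^2$ and $\sigma(\Omega)$ is bounded. Here $L=\cO^2$. A representation of $(1,0)$ would require $a_3+a_4=0$. The sign conditions then force $a_3=a_4=0$, and so $a_2=1/2\notin\cO$. Hence every admissible $W$ contains $(0,0)$ and $(2,0)$ but not their midpoint.}
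\end{Example}

Finally, we turn to duality. Let $\varphi\colon(\R^n)^\Sigma\to\R$ be convex and let $A\in K^{p\times n}$. Denote by $A^\star$ the block diagonal matrix with blocks $\sigma(A)$, $\sigma\in\Sigma$. Consider the optimal value function
\[
\mu(y)=\inf\{\varphi(x^\star)\mid x\in\Omega,\ Ax=y\},\qquad y\in K^p,
\]
and its convex relaxation
\[
\nu(z)=\inf\{\varphi(w)\mid w\in C,\ A^\star w=z\},\qquad z\in(\R^p)^\Sigma .
\]

\begin{Theorem} In the setting above, suppose that $y\in A(L)$ and $y^\star\in\ri A^\star(C)$. Then
\begin{equation}\label{dual}
\mu(y)=\nu(y^\star)=\sup_{\eta\in(\R^p)^\Sigma}\ \inf_{x\in\Omega}\big[\varphi(x^\star)+\langle\eta,(Ax-y)^\star\rangle\big],
\end{equation}
and the supremum is attained.
\end{Theorem}
{\bf Proof.} Choose $x_0\in L$ with $Ax_0=y$, and let $V$ be the $K$-linear span of $M$. Then $\aff C=x_0^\star+V_\star$, and
\[
Z:=\{w\in\aff C\mid A^\star w=y^\star\}=x_0^\star+(V\cap\ker A)_\star .
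\]
Since $\ri A^\star(C)=A^\star(\ri C)$, the set $Z\cap\ri C$ is nonempty. It is open in $Z$ and dense in $Z\cap C$.

Every vector in $V$ has a nonzero integer multiple in $JM$, so the module $JM\cap\ker A$ spans $V\cap\ker A$. The points $x\in x_0+(JM\cap\ker A)$ lie in $L$ and satisfy $Ax=y$. By Lemma~\ref{dense}, their images $x^\star$ are dense in $Z$. By Theorem~\ref{window}, those with $x^\star\in\ri C$ belong to $\Omega$. Hence $\{x^\star\mid x\in\Omega,\ Ax=y\}$ is a dense subset of $Z\cap C$. The continuity of $\varphi$ gives $\mu(y)=\nu(y^\star)<\infty$.

For every $\eta$, the infimum in~\eqref{dual} is at most $\mu(y)$. This settles the case $\mu(y)=-\infty$. Otherwise, the convex function $\nu$ is finite at the point $y^\star\in\ri(\dom\nu)$, so it is proper and has a subgradient $-\eta$ there by~\cite[Theorems~7.2 and~23.4]{Rock}. For every $x\in\Omega$ we then have
\[
\varphi(x^\star)\ge\nu((Ax)^\star)\ge\nu(y^\star)-\langle\eta,(Ax-y)^\star\rangle .
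\]
Thus~\eqref{dual} holds and the supremum is attained at $\eta$. \h

\end{document}
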